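# Forecasting exceedances rarer than the training record: the minimax value of continuous observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A rare threshold exceedance can be forecast from binary labels or from the continuous observations behind them. We determine, up to logarithmic factors, the length of training record that each approach requires. The result is minimax over regression classes of complexity $D$. It allows an unknown noise law, holds for every distribution of the true exceedance probability, and covers both relative absolute error and Brier skill. Suppose that the event has probability $p$, that it typically follows a precursor of probability $u$, and that its conditional probability is then $v$. For small relative absolute error, binary labels require $D/p$ observations. In a location model, continuous observations require $D/u+\min(D/v,1/p)$. For fixed $D$, a record of length $N$ can therefore support forecasts of events of probability nearly $N^{-2}$, without any tail model, and of no rarer events. The term $D/v$ is unavoidable because regression errors can imitate the tail of the noise. In the Gaussian location model, we obtain exact exponents for every noise-to-signal ratio.

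## 1 Introduction

The weather events that matter most for early warning are scarce in training data, and some are absent from it (Sun et al., 2025). A forecaster can train a classifier on the exceedance indicator, or can model the continuous variable and apply the threshold afterwards.

Baggio and Muzy (2026) compared these approaches. In a Gaussian location model with known noise, and under simplifying approximations, they found that the second gains about one power of the event probability $p$ in squared error. Their wind and rainfall experiments showed an advantage that grows with rarity and depends little on the fitted family. They left open how much of it survives misspecification and non-Gaussian tails. This question is central, because a known noise law gives the distributional model its tail for free.

For binary labels, the effective sample size is known to be the number of events (Wang, 2020; Aghbalou et al., 2023). Coelho (2026) proves a similar principle for comparing tail forecasts. The efficiency lost by thresholding has been computed in parametric models (Suissa, 1991; see also Koenker et al., 2013). Prediction beyond the data usually rests on regular variation or a parametric tail (Engelke et al., 2026; Bobbia and Stoev, 2026; Cucuzzella et al., 2026). Some structure is necessary (Mossel and Ohannessian, 2015).

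Two nonparametric ideas are closer to this work. The joint probability method of Pugh and Vassie (1978) combines the separate distributions of tide and surge to reach sea levels beyond the record. Huang et al. (2024) study when such empirical inputs suffice for the tail of a sum. The distributional index models of Henzi et al. (2023) fit a regression index and then calibrate it. Our forecasts use both ideas. To our knowledge, the record length needed when the predictable component and the noise law must both be learned has not been determined.

We determine it here, with upper and lower bounds that match up to logarithmic factors. There are two main difficulties. A fitted regression can be wrong with a probability far larger than $p$, so its false alarms must be controlled. Its errors also enter the residuals, and we must show that no procedure can remove them.

Section 2 formulates the problem. Section 3 states and interprets the main theorem, and Section 4 applies it to the Gaussian model. Section 5 concludes. The appendices contain the proof of the theorem.

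## 2 Statement of the problem

### 2.1 Rare events and their profile

The training record consists of $N\ge3$ independent copies of $(X,Y)$, with $Y$ real. For a given threshold $Q$, put

$$I=\mathbf 1\{Y>Q\},\qquad P(x)=\Pr(I=1\mid X=x),\qquad p=\mathbb E P(X).$$

The *profile* is the nonincreasing function $\pi$ on $(0,1)$ such that $\pi(U)$ has the law of $P(X)$ when $U$ is uniform. It determines all the usual scores of the ideal forecast. We allow any profile with values in $(0,1)$.

A situation of *rank* $s$ involves two rarities. The number $s$ measures how often conditions are that dangerous. The number $\pi(s)$ is the probability that the event then occurs.

### 2.2 Modeling approaches

Let $\mathcal F$ be a class of at most $2^D$ functions, where $D\ge1$ is an integer. An example is a network whose weights occupy $D$ bits. We assume that $\mu(x)=\mathbb E[Y\mid X=x]$ belongs to $\mathcal F$, that $\operatorname{Var}(Y\mid X)\le1$, and that

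$$P=G\circ\mu,\qquad 0\le G'\le H\,(G+p),\tag{1}$$

for some absolutely continuous $G:\mathbb R\to[0,1]$. We compare four settings.

- **Binary labels (bin).** Only $(X_i,I_i)$ is observed, and $G$ is unknown.
- **Common index (ind).** The pairs $(X_i,Y_i)$ are observed, and $G$ is unknown. The shape of the conditional law may vary with $x$.
- **Location model (loc).** In addition, $\nu=Y-\mu(X)$ is independent of $X$. Its survival function $S$ is unknown, and $G(a)=S(Q-a)$.
- **Known noise (kn).** This is the location model with $S$ given.

In a location model, condition (1) only bounds the hazard rate of the noise down to tail level $p$. It holds with constant $H$ for exponential, lognormal, Student and Pareto noise. For standard Gaussian noise it holds with $H=1+\sqrt{2\log(1/p)}$.

### 2.3 Forecast verification

Fix $q\in\{1,2\}$, and let $\|\cdot\|$ be the $L^q$ norm under the law of $X$. The loss of a forecast $\widehat P$ is

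$$\ell_q=\|\widehat P-P\|^q/\|P\|^q .$$

The forecast that always says zero has loss $1$.

For $q=1$, the Brier and Peirce skill scores of $\widehat P$ are within $\ell_1/(1-p)$ of their ideal values. For $q=2$, the numerator is the squared error studied by Baggio and Muzy, and

$$\mathrm{BSS}(\widehat P)=\mathrm{BSS}(P)\,\bigl(1-\ell_2\,\mathbb EP^2/\operatorname{Var}P\bigr).$$

Given $\pi$, $D$ and $H$, the minimax risk in each setting is

$$R(N)=\sup_{\text{designs}}\ \inf_{\widehat P}\ \sup_{\text{laws}}\ \mathbb E\min(\ell_q,1).$$

A design consists of the law of $X$, the class $\mathcal F$ and, in setting kn, the function $S$. The inner supremum is over the laws of the setting whose profile lies between $\pi/3$ and $3\pi$. This tolerance keeps the exact probabilities from being given to the forecaster.

## 3 Theoretical analysis

### 3.1 The record length required by each approach

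Define

$$m(s)=\pi(s)^{1-q}\int_0^1\pi^q,\qquad \omega(ds)=\frac{\pi(s)^q\,ds}{\int_0^1\pi^q}=\frac{\pi(s)\,ds}{m(s)}.\tag{2}$$

For $q=1$, we have $m\equiv p$, and $\omega$ is the law of the rank given that the event occurs. For $q=2$, $\omega$ weights each rank by its contribution to $\mathbb EP^2$.

Assign to each rank the following record length.

| Setting | $L(s)$ |
|---|---|
| bin | $D/m(s)$ |
| ind | $D/s+1/m(s)$ |
| loc | $D/s+\min\{D/\pi(s),\ 1/m(s)\}$ |
| kn | $D/s$ |

Let $\Psi(x)=\omega\{s:L(s)>x\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *For every profile $\pi$, all $D\ge1$, $H\ge6$, $N\ge3$ and $\varepsilon\in(0,1)$, both values of $q$ and each of the four settings,*

$$c\,\Psi(CN\log N)\ \le\ R(N)\ \le\ C\varepsilon+C\,\Psi\!\left(\frac{\varepsilon^6N}{CH^2\log^3N}\right).\tag{3}$$

*The lower bound for binary labels holds even in a location model with known noise. In the three continuous settings, the upper bound is attained without knowledge of $\pi$, $p$ or the law of $X$.*

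Thus the minimax risk is essentially the weight of the situations whose required record length exceeds $N$.

### 3.2 Forecasts that attain the bounds

We first fit a regression $\widehat\mu$. Two forecasts are then built on fresh data.

1. The *residual forecast* is the fraction of residuals above $Q-\widehat\mu(x)$. It is set to zero when that fraction is too small to be trusted, or when $\widehat\mu(x)$ is among the very largest fitted values.
2. The *frequency forecast* groups the fitted values into cells of geometrically increasing probability. It reports the observed event frequency in each cell that contains enough events, and zero elsewhere.

Neither forecast appreciably overestimates $P$. In the location model, their maximum attains (3).

Finiteness of $\mathcal F$ enters these constructions only through the accuracy of $\widehat\mu$. Suppose that any regression algorithm, run on a third of the record, has $\mathbb E_X(\widehat\mu-\mu)^2\le e_N$ with probability at least $1-\varepsilon$. Markov's inequality then replaces Lemma A1, and the three continuous upper bounds hold with $1+Ne_N$ in place of $D$.

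### 3.3 Summary and interpretation of the theoretical results

Take $q=1$, and suppose that events typically occur at rank about $u$, with conditional probability about $v$. The four record lengths are then

$$\frac Dp,\qquad \frac Du+\frac1p,\qquad \frac Du+\min\Bigl(\frac Dv,\frac1p\Bigr),\qquad\frac Du.\tag{4}$$

A classifier needs about $D$ events. With a common index, about $D$ precursors and a few events suffice. In a location model, the rare precursor and the rare residual may be observed on different days, so the record need not contain any event.

The term $D/v$ is less intuitive. If $\mu$ were known, about $1/v$ observations would reveal the noise tail at level $v$. When $\mu$ is unknown, it can contain rare upward excursions that look like noise until about $D$ of them have been seen. Appendix B5 constructs such a class explicitly.

There is also a limit common to all profiles.

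**Corollary 1.** *Let $x=CN\log N$ be as in (3). If $p<\min\{(D/x)^2,\,1/(2x)\}$, then $R_{\rm loc}(N)\ge c/2$.*

*Proof.* If $L_{\rm loc}(s)\le x$, then $s\ge D/x$, and either $\pi(s)\ge D/x$ or $m(s)\ge1/x$. The first alternative contradicts $s\pi(s)\le p$. By (2), the second has $\omega$-measure at most $xp<1/2$. ∎

For fixed $D$, the reach of the record is therefore about $N^{-1}$ with binary labels and at best about $N^{-2}$ with continuous observations. The next section shows that the latter is attained.

## 4 Application to the Gaussian location model

### 4.1 Exact exponents

Let $\mu(X)$ and $\nu$ be independent Gaussian variables with variance ratio $\eta^2=\operatorname{Var}\nu/\operatorname{Var}\mu(X)$. Let $\pi$ be the resulting profile at event probability $p$. Put

$$r=\frac1{1+\eta^2},\qquad \alpha=\frac{q^2r}{(1+(q-1)r)^2},\qquad\beta=\frac{1-r}{(1+(q-1)r)^2}.$$

**Corollary 2.** *Let $p\to0$ with $\eta$ fixed, $D=p^{-d+o(1)}$, $N=p^{-\kappa+o(1)}$ and $6\le H=p^{-o(1)}$. Then $R(N)\to0$ if $\kappa>\kappa^*$, and $\liminf R(N)>0$ if $\kappa<\kappa^*$, where*

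$$\begin{aligned}
\kappa^*_{\rm bin}&=d+\alpha+\beta,&\kappa^*_{\rm ind}&=\alpha+\max(d,\beta),\\
\kappa^*_{\rm loc}&=\max\{d+\alpha,\ \beta+\min(d,\alpha)\},\qquad&\kappa^*_{\rm kn}&=d+\alpha.
\end{aligned}$$

*Proof.* Let $\overline\Phi$ be the standard normal survival function, and write $p=\overline\Phi(z)$ and $s=\overline\Phi(zy)$. Then $z^2\sim2\log(1/p)$ and

$$\pi(s)=\overline\Phi\bigl(z(1-\sqrt r\,y)/\sqrt{1-r}\bigr).$$

In the variable $y$, the measure $\pi^q\,ds$ has density $p^{J(y)+o(1)}$, locally uniformly, where

$$J(y)=y^2+q(1-\sqrt r\,y)_+^2/(1-r).$$

This density is also bounded by $ze^{-z^2y^2/2}$. By Laplace's method, $\omega$ concentrates at the unique minimizer $y=q\sqrt r/(1+(q-1)r)$, and $\int\pi^q=p^{\alpha+q\beta+o(1)}$. Hence, in $\omega$-probability,

$$s=p^{\alpha+o(1)},\qquad\pi(s)=p^{\beta+o(1)},\qquad m(s)=p^{\alpha+\beta+o(1)}.$$

Substitute these in (3), and then let $\varepsilon\to0$. ∎

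For fixed $D$, the two noise levels simulated by Baggio and Muzy give the following values of $\kappa^*$.

| Setting | $q=1,\ \eta^2=1$ | $q=1,\ \eta^2=10$ | $q=2,\ \eta^2=1$ | $q=2,\ \eta^2=10$ |
|---|---|---|---|---|
| bin, ind | $1$ | $1$ | $10/9$ | $77/72$ |
| loc | $1/2$ | $10/11$ | $8/9$ | $55/72$ |
| kn | $1/2$ | $1/11$ | $8/9$ | $11/36$ |

### 4.2 Discussion

When $\eta=1$, a record of length $p^{-1/2+o(1)}$ gives vanishing relative absolute error, although the forecaster does not know that the noise is Gaussian. In contrast, $\alpha+\beta>1$ when $q=2$. To recover the ideal Brier skill, a classifier thus needs a number of observed events that grows as a power of $1/p$.

When $\eta\le q$, we have $\alpha\ge\beta$, and knowing the noise law does not improve the exponent. This is consistent with the weak sensitivity to the fitted family that Baggio and Muzy observed. For larger $\eta$, that knowledge is worth a power of $p$.

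Even with known noise, the saving over binary labels is $p^{-\beta}$, with $\beta<1$. This does not conflict with the full power of $p$ found by Baggio and Muzy. Their constant-local-variance approximation makes the regression as accurate at rare precursors as in ordinary conditions. A general class does not extrapolate in this way.

## 5 Conclusions

The advantage of continuous observations does not require a correct parametric family. With a common index, model complexity is paid for with precursors instead of events. With independent residuals, the event itself need never have been observed. Theorem 1 quantifies both gains for every profile and shows that no procedure can substantially improve them.

Three limits remain. The observations are assumed independent. The lower bounds concern the worst class of a given size, and special classes can be easier. The powers of $\log N$, $H$ and $\varepsilon$ in (3) have not been optimized.

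## Appendix A: Proof of the upper bounds

Changing $\pi$ by a factor of at most $3$ changes $\omega$ and $L$ by bounded factors. We may therefore fix a law and take $\pi$ to be its own profile. We may also assume that $\varepsilon$ is below a small absolute constant.

Write $A=\|P\|^q$, so that $p^q\le A$. Split the record into three blocks of size $n=\lfloor N/3\rfloor$. By (1), $\log(G+p)$ is $H$-Lipschitz. Hence

$$|G(a)-G(b)|\le2\varepsilon\,(G(a)+p)\qquad\text{if }|a-b|\le\varepsilon/H.\tag{A1}$$

### A1 Two standard tools

The first is a median-of-means tournament, in the spirit of Lugosi and Mendelson (2020).

**Lemma A1.** *From $n$ observations one can select $f\in\mathcal F$ such that, with probability at least $1-\varepsilon$, for all $\rho\in(0,1]$,*

$$\Pr\nolimits_X(|f-\mu|>\rho)\le C\,\frac{D+\log(1/\varepsilon)}{n\rho^2}.$$

*Proof.* Form $b=\lceil8(D+1+\log(1/\varepsilon))\rceil$ groups of size $l=\lfloor n/b\rfloor$. The claim is trivial if $l=0$. Let $\psi_{fg}$ be $f-g$ clipped to $[-1,1]$. Say that $f$ eliminates $g$ if

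$$\sum_i\psi_{fg}(X_i)\bigl(Y_i-\tfrac12(f+g)(X_i)\bigr)>2$$

in more than half of the groups. Select any function that is not eliminated.

Fix $g$. Put $\psi=\psi_{\mu g}$ and, within one group,

$$V=\sum\psi(X_i)^2,\qquad M=\sum\psi(X_i)(Y_i-\mu(X_i)).$$

The statistic for $(\mu,g)$ is at least $V/2+M$, and the statistic for $(g,\mu)$ is its negative. Conditionally on the covariates, the latter exceeds $2$ with probability at most $V/(2+V/2)^2\le1/4$.

Let $a=l\,\mathbb E\psi^2$. The variable $V/2+M$ has mean $a/2$ and variance at most $5a/4$. If $a\ge32$, it exceeds $2$ with probability at least $3/4$.

Apply Hoeffding's inequality across groups. Except with probability $2^{D+1}e^{-b/8}\le\varepsilon$, the function $\mu$ survives and eliminates every $g$ with $a\ge32$. Markov's inequality for $\psi^2$ finishes the proof. ∎

**Lemma A2.** *Let $\widehat F$ be the empirical version of a survival function $F$, based on $n$ independent observations. If $1/(n\varepsilon^3)\le w\le1$, then with probability at least $1-\varepsilon$ we have $|\widehat F-F|\le\varepsilon F+2w$ everywhere.*

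*Proof.* Write $\widehat F=U_n\circ F$, where $U_n$ is a uniform empirical distribution function. As $t$ decreases, $U_n(t)/t$ is a martingale with mean $1$ and variance at most $1/(nt)$. Doob's inequality gives $|U_n(t)-t|\le\varepsilon t$ for all $t\ge w$, except with probability $1/(nw\varepsilon^2)$. For $t<w$, use $U_n(t)\le U_n(w)\le2w$. ∎

### A2 Regression fit and trimming

Apply Lemma A1 to the first block. To remove ties, append an independent uniform variable $\zeta$ to each covariate and set $\widehat\mu=f+\varepsilon\zeta/(2H)$. Averaging the final forecast over $\zeta$ cannot increase its loss. Put

$$w=\frac{CH^2D}{n\varepsilon^3},\qquad\tau=\frac w\varepsilon,\qquad\delta=\varepsilon+\omega\{s<3\tau\}.$$

All our bounds on the loss will contain $\delta$, so we may assume $3\tau<1$. We work on the event that

$$\Gamma=\{|\widehat\mu-\mu|\le\varepsilon/H\}\quad\text{satisfies}\quad\Pr\nolimits_X(\Gamma^c)\le w.$$

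Let $j_k=\lceil2n\tau(1+\varepsilon)^k\rceil$, and let $K$ be the first index with $j_K\ge n$. Then $K\le C\varepsilon^{-1}\log N$. For $k<K$, let $\theta_k$ be the fitted value in the second block that is exceeded by exactly $j_k$ others. Set $\theta_K=-\infty$ and $a_k=\Pr_X(\widehat\mu>\theta_k)$.

On the event of Lemma A2, $a_k=(1+O(\varepsilon))\,2\tau(1+\varepsilon)^k$ for all $k\le K$. Thus

$$\tau\le a_0\le3\tau,\qquad a_{k+1}\le(1+C\varepsilon)a_k.\tag{A2}$$

The cut points define a partition with $K+1$ cells. Its top cell is $T=\{\widehat\mu>\theta_0\}$. Both $T$ and $\Gamma^c$ have probability at most $3\tau$. Since $\pi$ is nonincreasing,

$$\mathbb E[P^q\mathbf 1_{T\cup\Gamma^c}]\le2\delta A.\tag{A3}$$

The next observation controls false alarms. Let $g\ge0$ be nondecreasing, with $g(\widehat\mu)\le C(P+p)$ on $\Gamma$. The set $T\cap\Gamma$ has probability at least $\tau-w\ge\tau/2$, and $g(\widehat\mu)\ge g(\theta_0)$ there. Consequently,

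$$g(\theta_0)^q\le CA/\tau,\qquad \mathbb E[g(\widehat\mu)^q\mathbf 1_{\Gamma^c\setminus T}]\le w\,g(\theta_0)^q\le C\varepsilon A.\tag{A4}$$

Take $g=G$ and define $h=G(\widehat\mu)\mathbf 1_{T^c}$. Equations (A1), (A3) and (A4) give

$$\|h-P\|^q\le C\delta A,\qquad\|h\|^q\le CA.\tag{A5}$$

When the noise is known, $h$ is our forecast.

### A3 The residual forecast

Assume the location model. The residual $Y-\widehat\mu(X)$ is within $\varepsilon/H$ of $\nu$, except with probability $w$. By (A1), its survival function differs from $S$ by at most $2\varepsilon(S+p)+w$.

Let $\widehat S$ be the empirical survival function of the residuals in the second block, and put $\widetilde P=\widehat S(Q-\widehat\mu)$. Lemma A2 and (A1) give, with probability at least $1-\varepsilon$,

$$|\widetilde P-P|\le C\varepsilon(P+p+\tau)\qquad\text{on }\Gamma.$$

Define $P^{\rm res}=\widetilde P\,\mathbf 1\{\widetilde P\ge\tau\}\,\mathbf 1_{T^c}$. Two facts hold on $\Gamma$.

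- If $\widetilde P\ge\tau$, we replace $\tau$ by $\widetilde P$ in the last display and rearrange. This gives $\widetilde P-P\le C\varepsilon(P+p)$.
- If $P\ge2\tau$, then $P-\widetilde P\le C\varepsilon(P+p)$. If also $\widetilde P<\tau$, then $P\le2(P-\widetilde P)\le C\varepsilon(P+p)$.

The function $\widetilde P\,\mathbf 1\{\widetilde P\ge\tau\}$ is nondecreasing in $\widehat\mu$. By the first fact, (A4) applies to it. Together with (A3), this yields

$$\|(P^{\rm res}-P)_+\|^q+\|(P-P^{\rm res})_+\mathbf 1\{P\ge2\tau\}\|^q\le C\delta A.\tag{A6}$$

### A4 The frequency forecast

This step does not use independence of the noise. Put $g_k=G(\theta_k)$ for $k<K$ and $g_K=0$. Let $h'$ equal $g_{k+1}$ on $\{\theta_{k+1}<\widehat\mu\le\theta_k\}$ and zero on $T$. By (A2), summation by parts, (A4) and (A5),

$$\|h-h'\|^q\le C\varepsilon\sum_{k<K}a_k(g_k^q-g_{k+1}^q)\le C\varepsilon\bigl(a_0g_0^q+\|h\|^q\bigr)\le C\varepsilon A.$$

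Consider any refinement of our partition that has at most $J$ cells and is independent of the third block. Let $\overline P$ be the conditional mean of $P$ given the cell. Conditional expectation is a contraction and fixes $h'$, so

$$\|\overline P-P\|^q\le2^q\|h'-P\|^q\le C\delta A.$$

For $\xi\in(0,1/2)$, put $k_0=C\varepsilon^{-2}\log(J/\xi)$. Let $P^{\rm fr}$ be the event frequency in the third block on each cell containing at least $k_0$ events, and zero on the other cells.

By Chernoff's bounds, the following holds with probability at least $1-\xi$. In each cell with at least $k_0/2$ expected events, the numbers of observations and of events are within a factor $1\pm\varepsilon$ of their means. Every other cell contains fewer than $k_0$ events.

On this event, $P^{\rm fr}\le(1+C\varepsilon)\overline P$ everywhere. Also $P^{\rm fr}\ge(1-C\varepsilon)\overline P$ outside the union $\mathcal L$ of the cells with fewer than $2k_0$ expected events. That union satisfies $\mathbb E[P\mathbf 1_{\mathcal L}]\le2Jk_0/n$.

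Take any $m_0\ge2Jk_0/(n\varepsilon)$, and let $B=\{AP^{1-q}<m_0\}$. This set corresponds to the ranks with $m(s)<m_0$. Outside $B$ we have $P^{q-1}\le A/m_0$, so $\mathbb E[P^q\mathbf 1_{\mathcal L\setminus B}]\le\varepsilon A$. Therefore

$$\|(P^{\rm fr}-P)_+\|^q+\|(P-P^{\rm fr})_+\mathbf 1_{B^c}\|^q\le C\delta A.\tag{A7}$$

### A5 Continuous observations

Use the unrefined partition, with $\xi=\varepsilon$ and $m_0=C\varepsilon^{-6}\log^3N/N$. Outside an event of probability $C\varepsilon$, (A5)–(A7) give

$$\begin{aligned}
\text{kn:}\quad&\ell_q(h)\le C\delta,\\
\text{ind:}\quad&\ell_q(P^{\rm fr})\le C\delta+\omega\{m<m_0\},\\
\text{loc:}\quad&\ell_q(\max\{P^{\rm res},P^{\rm fr}\})\le C\delta+\omega\{m<m_0,\ \pi<2\tau\}.
\end{aligned}$$

Let $x=\varepsilon^6N/(CH^2\log^3N)$, with $C$ large. The conditions $s<3\tau$, $\pi<2\tau$ and $m<m_0$ imply respectively $D/s>x$, $D/\pi>x$ and $1/m>x$. This proves the three upper bounds.

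### A6 Binary labels

Now take $w=1/(n\varepsilon^3)$ and $\tau=w/\varepsilon$. For each $f\in\mathcal F$, form the partition of Section A2 from $f+\varepsilon\zeta/(2H)$. This uses only covariates. For $f=\mu$, the set $\Gamma$ is the whole space, so Sections A2 and A4 apply.

Let $P_{fg}=P_{gf}$ be the frequency forecast on the common refinement of the partitions of $f$ and $g$. Use $J=(K+1)^2$ and $\xi=\varepsilon2^{-D}$, which allows $m_0=C\varepsilon^{-6}D\log^3N/N$. By (2) and $\pi\le1$,

$$\omega\{s<3\tau\}\le\omega\{m<m_0\}+3\tau/m_0\le\omega\{m<m_0\}+\varepsilon.$$

Put $\Delta=\max_g\|P_{\mu g}-P\|$. By (A7) and a union bound, with probability at least $1-C\varepsilon$,

$$\Delta^q\le C(\varepsilon+\omega\{m<m_0\})A.$$

Following the comparison principle of Goldenshluger and Lepski (2011), choose $f$ to minimize $\max_g\|P_{ff}-P_{fg}\|$. Then

$$\|P_{ff}-P\|\le\|P_{ff}-P_{f\mu}\|+\Delta\le\max_g\|P_{\mu\mu}-P_{\mu g}\|+\Delta\le3\Delta.$$

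Since $m<m_0$ implies $D/m>x$, the binary upper bound follows. ∎

## Appendix B: Proof of the lower bounds

### B1 Preliminaries

The covariate is a uniform variable $U$ on $(0,1)$, with a second coordinate added in Section B5. Let $\xi_0$ be exponential with rate $2$, and let $S$ be the survival function of $\xi_0-1/2$. Any exceedance probability $P(s)\in(0,1)$ can be realized with this noise by solving $S(Q-\mu(s))=P(s)$. We write TV for total variation distance.

We use the following form of Le Cam's method.

**Testing principle.** *Take two finite families of admissible laws on the same design, and a set $E\subset(0,1)$. Suppose that any two laws from different families have exceedance probabilities differing by at least $\pi(U)/2$ on $\{U\in E\}$. If the uniform mixtures of their sample laws are within $1/2$ in TV, then $R(N)\ge c\,\omega(E)$.*

Indeed, the test that picks the family nearest to $\widehat P$ errs with probability at least $1/4$ under some law. An error forces $\|\widehat P-P\|^q\ge4^{-q}\int_E\pi^q$, and hence $\ell_q\ge\omega(E)/144$.

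### B2 Scarce events and scarce precursors

Divide an interval $E$ into $D$ intervals $E_k$ of equal $\omega$-measure. For $\sigma\in\{0,1\}^D$, put $P_\sigma=2^{-\sigma_k}\pi$ on $E_k$ and $P_\sigma=\pi$ outside $E$. Realize these $2^D$ functions with the known noise $S$.

Let $t_k$ be the TV between single observations when only $\sigma_k$ changes. Given $\widehat P$, estimate each $\sigma_k$ by the nearer of the two candidates on $E_k$. Each wrong coordinate contributes at least $\omega(E)/(16D)$ to the loss.

Assouad's lemma (Tsybakov, 2009) states that, for uniform $\sigma$, the expected number of wrong coordinates is at least $\frac12\sum_k(1-Nt_k)$. Thus $R(N)\ge\omega(E)/64$ whenever $\sum_kt_k\le D/(2N)$.

For binary labels, $t_k=\frac12\int_{E_k}\pi$. Take $E=\{m<D/N\}$, for which $\int_E\pi=\int_Em\,d\omega\le D/N$. For continuous observations, $t_k$ is at most the length of $E_k$, and we take $E=\{s<D/(2N)\}$. We obtain

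$$R_{\rm bin}\ge c\,\omega\{D/m>N\},\qquad R_{\rm ind}\ge R_{\rm loc}\ge R_{\rm kn}\ge c\,\omega\{D/s>2N\}.\tag{B1}$$

This proves the lower bounds for bin and kn.

### B3 A common index requires events

Let $E=\{m<1/(2N)\}$. This is an initial interval, which we may assume nonempty. With the noise $S$, construct $Y_0$ with exceedance probability $\pi$ on $E$ and $\pi/2$ elsewhere. With an independent random sign $\sigma$, put

$$Y_1=Y_0+\sigma\,(Y_0-Q)_+\mathbf 1\{U\in E\}.$$

The conditional mean is unchanged, and the conditional variance is at most $3/4$. The exceedance probability is now $\pi/2$ everywhere.

To check (1), let $G_0(a)=S(Q-a)$ and $y=\inf_E\pi$. The new link is

$$G_1=\max\{G_0/2,\ \min(G_0,y/2)\},$$

and it satisfies $G_1'\le2G_0\le4G_1$.

Finally, $\Pr(Y_0\ne Y_1)\le\int_E\pi\le1/(2N)$. The testing principle gives $R_{\rm ind}\ge c\,\omega\{1/m>2N\}$. With (B1), this proves the lower bound for ind.

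### B4 An unobserved noise tail

Put $v=1/(4N)$. Let $\psi(t)=t/2$ on $[0,v]$ and $\psi(t)=t$ on $[2v,1]$, with linear interpolation between them. Realize the profile $\pi$ with noise $S$, and compare it with the law obtained by replacing $S$ by $\psi\circ S$.

Since $S(0)\ge2v$, this only reduces the positive tail, so the second moment does not increase. The new hazard rate is at most $6$. The change of mean is absorbed by adding a translate of $\mu$ to the class.

The two noise laws are within $2v$ in TV. The new exceedance probability lies in $[\pi/2,\pi]$ and equals $\pi/2$ where $\pi\le v$. Hence

$$R_{\rm loc}\ge c\,\omega\{\pi\le1/(4N)\}.\tag{B2}$$

### B5 Regression errors that imitate the noise tail

Let $x=C_1N\log N$, where $C_1$ is a large absolute constant chosen last. Put

$$v=D/x,\qquad E=\{\pi<v,\ m<1/x\}.$$

We prove that $R_{\rm loc}\ge c\,\omega(E)$. With (B1), this completes the theorem, because

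$$\Psi_{\rm loc}(2x)\le\omega\{D/s>x\}+\omega(E).$$

The idea is to move half of the large jumps of the noise into the regression function, where a polynomial hash determines their positions.

**Reductions.** Take a finite field $\mathbb F$ with $10^4N^2\le|\mathbb F|\le2\cdot10^4N^2$, and let $k=\lfloor(D-1)/\log_2|\mathbb F|\rfloor$. Let $v_0$ be a small absolute constant.

If $k<2$, then $D\le C\log N$. In that case $v\le1/(4N)$ for large $C_1$, and (B2) suffices. If $v>v_0$, then $D\ge2N$ for large $C_1$, and (B1) suffices. We therefore assume that $E$ is nonempty, $v\le v_0$ and $k\ge2$. The last condition gives $k\ge cD/\log N$.

**Two noise laws.** Put $\lambda=2v$ and $a=\lceil\lambda^{-1/4}\rceil$. Let $W=\lceil aV^{-1/3}\rceil$, with $V$ uniform on $(0,1)$. Then

$$\Pr(W>t)\ge(a/t)^3\quad(t\ge a),\qquad\Pr(W>t)\le((a+1)/t)^3\quad(t>0).$$

If $q=1$, set $b=\infty$. If $q=2$, then $E=\{v'<\pi<v\}$ with $v'=x\int\pi^2$, and we set $b=\lceil a(\lambda/v')^{1/3}\rceil$.

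Let $Z'$ be a sum of a Poisson$(\lambda)$ number of copies of $W$. Let $Z$ be an independent sum of a Poisson$(\lambda)$ number of copies of $\min(W,b)$. With $\xi_0$ independent of both, define

$$\xi_1=\xi_0+Z',\qquad\xi_2=\xi_1+Z,$$

and denote their survival functions by $S_1$ and $S_2$. Both laws are mixtures of translates of $\xi_0$, so their hazard rates are at most $2$. Their variances are at most $1/4+6\lambda(a+1)^2\le1$.

A sum of $j$ jumps can exceed $t$ only if one jump exceeds $t/j$. A compound Poisson sum with jump count $M$ therefore satisfies

$$\Pr(\text{sum}>t)\le\mathbb E[M^4]\,((a+1)/t)^3.\tag{B3}$$

Here $\mathbb EM^4\sim\mathbb EM$ as $\mathbb EM\to0$. Moreover, $\Pr(\xi_0>t/\sqrt a)=o(\lambda(a/t)^3)$ uniformly in $t\ge a$ as $v\to0$. For lower bounds, a single jump above $t$ suffices. It follows that, uniformly in $t\ge a$,

$$S_1(t)=(1+o(1))\lambda(a/t)^3,\qquad S_1(t)\le S_2(t)\le(2+o(1))\lambda(a/t)^3.\tag{B4}$$

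The last bound is an asymptotic equality for $t<b$.

**Two families.** Where $\pi(s)<v$, put $t(s)=a(\lambda/\pi(s))^{1/3}$. Then $0.9\,t(s)\ge a$, and $t(s)<b$ on $E$. Elsewhere, choose $t(s)$ with $S_1(t(s))=\pi(s)$. Define

$$h(s,z)=z\,\mathbf 1\{\pi(s)<v,\ z\le t(s)/10\}.$$

Choose $\chi:\mathbb F\to\{0,1,2,\dots\}$ that takes each value $j\ge1$ on exactly $\lfloor|\mathbb F|\Pr(Z=j)\rfloor$ elements, and is zero on the rest. The covariate is $(U,K)$, where $K$ is uniform on $\mathbb F$ and independent of $U$.

The first family is the single law

$$Y=Q-t(U)+\xi_2.$$

The second has one law for each polynomial $\varphi$ over $\mathbb F$ of degree less than $k$:

$$Y=Q-t(U)+h\bigl(U,\chi(\varphi(K))\bigr)+\xi_1.\tag{B5}$$

After centering the noise, these are location models with at most $1+|\mathbb F|^k\le2^D$ regression functions.

Write $P_0$ and $P_\varphi$ for their exceedance probabilities. Where $\pi\ge v$, we have $P_\varphi=\pi$ and $\pi\le P_0\le\pi+\lambda\le3\pi$. Where $\pi<v$, (B4) and $0.9^{-3}<1.4$ give, for small $v_0$,

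$$0.9\pi\le P_\varphi\le1.4\pi,\qquad0.9\pi\le P_0\le2.1\pi.$$

On $E$ we also have $P_0\ge1.9\pi$. All these laws are thus admissible, and the two families are separated by $\pi/2$ on $E$. It remains to compare their samples.

**Lemma B1.** *Let $z_1,\dots,z_N$ be $k$-wise independent, with $\Pr(z_i\ne0)\le\lambda$. Their joint law is within $2(2eN\lambda/k)^k$ in TV of the product of its marginals.*

*Proof.* This is a truncated inclusion–exclusion argument of Bonferroni type. Fix a function $g$ with values in $[0,1]$. Let $z_B$ denote the vector whose coordinates outside $B$ are set to zero. For disjoint sets $T$ and $B$, put

$$\partial_Tg(B)=\sum_{T'\subset T}(-1)^{|T\setminus T'|}g(z_{B\cup T'}).$$

Let $j=\min T$, or $j=N+1$ if $T$ is empty. Telescoping gives

$$\partial_Tg([1,j))=\partial_Tg(\varnothing)+\sum_{i<j}\partial_{T\cup\{i\}}g([1,i)).$$

Iterating from $T=\varnothing$, we obtain

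$$g(z)=\sum_{|T|<k}\partial_Tg(\varnothing)+\sum_{|T|=k}\partial_Tg([1,\min T)).$$

The first sum has the same expectation under both laws. Each term of the second is at most $2^k$ in absolute value, and vanishes unless $z_i\ne0$ for every $i\in T$. The two expectations of $g$ therefore differ by at most $2\binom Nk(2\lambda)^k\le2(2eN\lambda/k)^k$. ∎

**Comparison of the samples.** Draw $\varphi$ uniformly. We pass from (B5) to the first family in three steps.

1. The $K_i$ are distinct except with probability $10^{-4}$. Given distinct $K_i$, polynomial interpolation shows that the values $\varphi(K_i)$ are uniform and $k$-wise independent (Joffe, 1974). Also $N\lambda=2D/(C_1\log N)\le k/(8e)$ for large $C_1$. By Lemma B1, replacing the $\chi(\varphi(K_i))$ by independent variables costs at most $1/8$ in TV.

2. Since $\mathbb EZ\le1$, the law of each such variable differs from that of $Z$ in TV by at most
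$$\sum_{j\ge1}\min\{|\mathbb F|^{-1},\Pr(Z=j)\}\le2|\mathbb F|^{-1/2}.$$
Replacing all of them by copies of $Z$ costs at most $1/50$.

3. An observation is now $Q-t(U)+h(U,Z)+\xi_1$. It coincides with an observation from the first family unless $h(U,Z)\ne Z$.

Given $U=s$, this last event has probability at most $C\pi(s)$. This follows from (B3) when $\pi(s)<v$, and from $\lambda\le2\pi(s)$ otherwise. For $q=1$, its total probability is at most $Cp\le C/x$, because $E$ is nonempty.

For $q=2$, Minkowski's inequality gives

$$\mathbb EZ^6\le\mathbb E[M^6]\,\mathbb E\min(W,b)^6\le C\lambda a^3b^3.$$

Hence, when $\pi(s)<v$,

$$\Pr(Z>t(s)/10)\le C\pi(s)\,(b/t(s))^3\le C\pi(s)^2/v'.$$

When $\pi(s)\ge v>v'$, the earlier bound $C\pi(s)$ is also at most $C\pi(s)^2/v'$. Integrating over $s$ again gives $C/x$.

The two sample laws are therefore within

$$10^{-4}+\tfrac18+\tfrac1{50}+CN/x\le\tfrac12$$

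in TV, once $C_1$ is large. The testing principle gives $R_{\rm loc}\ge c\,\omega(E)$, which completes the proof of Theorem 1. ∎

## References

Aghbalou, A., Portier, F., and Sabourin, A.: Sharp error bounds for imbalanced classification: how many examples in the minority class?, arXiv:2310.14826, 2023.

Baggio, R. and Muzy, J.-F.: Forecasting rare exceedance events: analytical insights and weather applications, arXiv:2605.31079, 2026.

Bobbia, B. and Stoev, S.: On the optimal prediction of extreme events, arXiv:2606.26270, 2026.

Coelho, R.: Comparing tail forecasts: the number of exceedances is the sample size, arXiv:2610.40366, 2026.

Cucuzzella, E., Izbicki, R., and Lee, A. B.: Trustworthy predictive distributions for tail events with semiparametric diagnostic transport maps, arXiv:2603.11229, 2026.

Engelke, S., Gnecco, N., and Sabourin, A.: Extrapolation in statistical learning with extreme value theory, arXiv:2605.01909, 2026.

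Goldenshluger, A. and Lepski, O.: Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, Ann. Statist., 39, 2011.

Henzi, A., Kleger, G.-R., and Ziegel, J. F.: Distributional (single) index models, J. Am. Stat. Assoc., 118, 2023.

Huang, Z., Lam, H., and Liu, Z.: Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy, arXiv:2401.00172, 2024.

Joffe, A.: On a set of almost deterministic k-independent random variables, Ann. Probab., 2, 1974.

Koenker, R., Leorato, S., and Peracchi, F.: Distributional vs. quantile regression, CEIS Research Paper 300, 2013.

Lugosi, G. and Mendelson, S.: Risk minimization by median-of-means tournaments, J. Eur. Math. Soc., 22, 2020.

Mossel, E. and Ohannessian, M. I.: On the impossibility of learning the missing mass, arXiv:1503.03613, 2015.

Pugh, D. T. and Vassie, J. M.: Extreme sea levels from tide and surge probability, Coastal Engineering Proceedings, 1(16), 52, 1978.

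Suissa, S.: Binary methods for continuous outcomes: a parametric alternative, J. Clin. Epidemiol., 44, 1991.

Sun, Y. Q., et al.: Can AI weather models predict out-of-distribution gray swan tropical cyclones?, Proc. Natl. Acad. Sci. USA, 122, 2025.

Tsybakov, A. B.: Introduction to Nonparametric Estimation, Springer, 2009.

Wang, H.: Logistic regression for massive data with rare events, Proc. 37th International Conference on Machine Learning, 2020.
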